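# Convergence and propriety of posteriors for discretized log Gaussian Cox processes with rough Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the grid approximation of the posterior for a planar log Gaussian Cox process when the regression and variance parameters have unbounded, possibly improper, priors. The covariance is exponential, or more generally Matérn with smoothness at most 1/2, and the correlation parameter lies in a compact interval. Under local regularity and a rank condition on the covariates, we bound the marginal likelihood from above and below, uniformly over all fine grids. The two bounds have the same order in the variance. For hyper priors satisfying a doubling and a local integrability condition, it follows that the approximate posteriors converge in total variation if and only if the exact posterior is proper, and that propriety is decided by one explicit integral. For a tick-borne encephalitis analysis in which propriety was left open, the exact posterior turns out to be improper whenever the population intensity is bounded and positive at the data.

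*Keywords:* improper prior, marginal likelihood, multiple points, Slepian's inequality, spatial point process.

## 1 Introduction

Bayesian inference for a log Gaussian Cox process (LGCP; Møller *et al.*, 1998) is usually carried out on a grid, in the hope that refining the grid recovers the posterior of the continuous model. Beneš *et al.* (2002, Theorem 1) prove convergence of posterior expectations when the hyper prior has compact support. This excludes most priors in use, including their own, which is flat for the regression parameter $\beta$ and nearly flat for the logarithm of the standard deviation $\sigma$ of the Gaussian field.

In this paper compactness in $(\beta,\sigma)$ is replaced by a condition which is both necessary and sufficient for a wide class of priors. To illustrate, take the exponential covariance and the hyper prior of Beneš *et al.* (2002), with $q$ regression parameters and $n$ observed points at $k$ distinct locations. Under the regularity and rank conditions in Section 3.1, the approximate posteriors converge if and only if
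$$5k>4n+q .$$
If there are no ties, convergence also holds for every proper hyper prior that confines the correlation parameter to a compact interval, however heavy its tails.

The main difficulty is the behaviour of the marginal likelihood for large $\sigma$. The intensity then concentrates near the maximum of the field, so all $k$ locations must be near-maxima simultaneously. The usual bound by the supremum of the field grows like $\exp(C\sigma^2)$. We show that the true order is a power of $\sigma$, and we find that power.

Section 2 reviews the problem and earlier work, and Section 3 specifies the model. The results are stated and discussed in Section 4. The bounds for the marginal likelihood are proved in the Appendix.

## 2 Data and background

### 2.1 Description of data and problem

Beneš *et al.* (2002, 2005) analyse $n=446$ cases of tick-borne encephalitis (TBE). Because of positional error the cases occupy only $k=255$ locations, and they enter the likelihood with their multiplicities. There are $q=7$ regression parameters. Beneš *et al.* (2002, Section 4.1) note that the discretized posterior is proper, and leave open whether the exact posterior is.

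### 2.2 Previous results

Sufficient conditions for convergence of posterior expectations are also given by Waagepetersen (2004). Simpson *et al.* (2016) obtain rates in Hellinger distance for sufficiently smooth fields with fixed parameters. Hildeman *et al.* (2018) prove convergence in total variation of the posterior of the latent fields in level set Cox processes, and Bolin *et al.* (2025) give Hellinger rates for the latent field on metric graphs.

On a fixed grid the model is a generalized linear mixed model, for which propriety is studied by e.g. Rao and Roy (2023). Such results give no control as the grid is refined. Chen *et al.* (2024) discuss practical difficulties caused by ties and modify minimum contrast estimation accordingly. We know of no earlier necessary and sufficient condition for convergence or propriety in the continuous model.

Our proofs borrow several ideas. Averaging the reciprocal of an exponential functional over translations goes back to the work of Molchan (1999) on persistence probabilities; see Molchan (2017) for fields. Cameron–Martin shifts are used to remove drifts in persistence problems by Aurzada and Dereich (2013), and the Gaussian comparisons are of the type introduced by Slepian (1962) and Kahane (1985). Lemma 1 below is a lattice relative of the sharp one-point persistence estimates for fractional Brownian motion; see Mönch (2026). The present problem requires joint estimates at $k$ points, uniformly in the grid size and the covariate effects.

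## 3 Bayesian analysis using log Gaussian Cox processes

### 3.1 Prior distributions and likelihood

Let $S\subset(0,1)^2$ be a Borel set. The pattern $x$ consists of distinct points $x_1,\dots,x_k\in S$ with multiplicities $m_j\ge1$, and $n=\sum_j m_j$. The intensity and the likelihood are
$$\Lambda(s)=\rho(s)\exp\big(\beta^{\mathsf T}d(s)+Y(s)\big),\qquad p(x|Y,\beta)=\exp\Big(-\int_S\Lambda\Big)\prod_{j=1}^k\Lambda(x_j)^{m_j}. \tag{1}$$
Here $\rho:[0,1]^2\to[0,\infty)$ is known, and $d:S\to\mathbb R^q$ has first component 1. We assume throughout:

- **(C1)** $\rho$ and $d$ are bounded Borel functions, continuous at almost every point of $S$.
- **(C2)** Each $x_j$ has an open neighbourhood contained in $S$ on which $\rho$ is continuous and positive and $d$ is Lipschitz.
- **(C3)** $d(x_1),\dots,d(x_k)$ span $\mathbb R^q$.

Except in Proposition 1, $Y=\sigma Z$, where $Z$ is a continuous stationary zero-mean Gaussian field on $\mathbb R^2$ with Matérn covariance
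$$r(s)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\|s\|/\alpha)^\nu K_\nu(\|s\|/\alpha).$$
The smoothness $\nu\in(0,1/2]$ is fixed, and $\nu=1/2$ gives $r(s)=\exp(-\|s\|/\alpha)$. The parameter $\theta=(\beta,\sigma,\alpha)$ has a nonzero, possibly improper, prior density $p(\theta)$ on
$$\Theta=\mathbb R^q\times(0,\infty)\times[\alpha_0,\alpha_1],\qquad 0<\alpha_0<\alpha_1<\infty .$$

Put
$$v(t;\sigma,\alpha)=\int_{\|\beta\|\le t(1+\sigma)}p(\theta)\,\mathrm d\beta .$$
We call the hyper prior *regular* if there are constants $t_0\ge1$ and $C$ such that

- $v(2t;\sigma,\alpha)\le Cv(t;\sigma,\alpha)$ for all $t\ge t_0$ and all $(\sigma,\alpha)$;
- $v(t_0;\cdot,\cdot)$ is integrable over $\{\sigma\le s\}$ for every $s<\infty$.

For example, $p_1(\beta)p_2(\sigma,\alpha)$ is regular if $p_1$ is either constant or any proper density, and $p_2$ is integrable over each set $\{\sigma\le s\}$.

### 3.2 Discretized LGCPs and posteriors

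Divide $[0,1)^2$ into $M^2$ half-open square cells, and let $\eta^M(s)$ be the centre of the cell containing $s$. Let $d^M(s)$ be the average of $d$ over the part of that cell lying in $S$, with $d^M(s)=d(s)$ if that part has zero area. The approximate likelihood $p^M(x|Y,\beta)$ of Beneš *et al.* (2002) is (1) with $\Lambda$ replaced by
$$\Lambda^M(s)=\rho(\eta^M(s))\exp\big(\beta^{\mathsf T}d^M(s)+Y(\eta^M(s))\big).$$
We abbreviate it to $p^M$, and let $M=\infty$ refer to the exact model. With $E_\theta$ denoting expectation given $\theta$, set
$$L_M(\theta)=E_\theta\,p^M,\qquad \mathcal L_M=\int L_M(\theta)p(\theta)\,\mathrm d\theta .$$
The posterior $P^M$ of $(Y,\theta)$ is proper if $\mathcal L_M<\infty$, and it then has density $p^M/\mathcal L_M$ with respect to the prior.

For fixed $\theta$, (C1) and (C2) give $\Lambda^M\to\Lambda$ almost everywhere and at each $x_j$. Moreover, $\Lambda^M\le C_\theta e^{\sup|Y|}$, where the supremum is over $[0,1]^2$ and has all exponential moments. By dominated convergence,
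$$E_\theta\big[|H|\,|p^M-p^\infty|\big]\to0\quad\text{whenever }|H|\le C_\theta e^{C_\theta\sup|Y|}. \tag{2}$$

## 4 Results and discussion

### 4.1 The marginal likelihood

Define
$$\gamma=\frac{2(n-k)}{\nu}-k,\qquad \ell_M(\sigma)=(1+\sigma)^{-k}\min\{(1+\sigma)^{1/\nu},M\}^{2(n-k)},\qquad u=\frac{\|\beta\|}{1+\sigma}.$$
Thus $\ell_M(\sigma)\le\ell_\infty(\sigma)=(1+\sigma)^\gamma$. For the exponential covariance, $\gamma=4n-5k$.

**Theorem 1.** *Consider the model of Section 3. There is an $M_0$ with the following property. For every $A\ge1$ there are constants $c,C>0$ such that, for $M_0\le M\le\infty$, $\theta\in\Theta$ and $s_0\in S$,*
$$E_\theta\big[p^M e^{A|Y(s_0)|/\sigma}\big]\le C\,\ell_M(\sigma)\,e^{-cu}, \tag{3}$$
$$L_M(\theta)\ge c\,\ell_M(\sigma)\qquad\text{if }u\le A. \tag{4}$$

The proof is given in the Appendix.

### 4.2 Convergence of approximate posteriors

**Theorem 2.** *Consider the model of Section 3.*

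*(i) For any hyper prior with $\int(1+\sigma)^\gamma p(\theta)\,\mathrm d\theta<\infty$, the posteriors $P^M$, $M_0\le M\le\infty$, are proper and $P^M\to P^\infty$ in total variation. This covers every proper hyper prior on $\Theta$ when $\gamma\le0$, and in particular when $x$ has no ties.*

*(ii) For a regular hyper prior the following are equivalent:*

- *(a) $\int_{\{u\le t_0\}}(1+\sigma)^\gamma p(\theta)\,\mathrm d\theta<\infty$;*
- *(b) $P^\infty$ is proper;*
- *(c) $P^M$ is proper for all large finite $M$ and converges in total variation.*

*In that case the limit is $P^\infty$, and $\int H\,\mathrm dP^M\to\int H\,\mathrm dP^\infty$ for every measurable $H(Y,\theta)$ satisfying*
$$|H|\le G(\sigma,\alpha)(1+u)^A\exp\Big(A\max_{i\le l}|Y(s_i)|/\sigma\Big) \tag{5}$$
*for some $A\ge1$, $s_1,\dots,s_l\in S$ and $G\ge0$ with $\int G\,\mathrm dP^\infty<\infty$.*

*(iii) If the hyper prior is regular and (a) fails, then $\mathcal L_M\to\infty$. Moreover, $P^M(\sigma\le s)\to0$ for every $s<\infty$, along any sequence $M\to\infty$ for which $P^M$ is proper.*

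*Proof.* By (3), $E_\theta|p^M-p^\infty|\le C(1+\sigma)^\gamma$. Under the assumption in (i), (2) and dominated convergence show that $p^M\to p^\infty$ in $L^1$ of the prior. Normalizing gives (i).

Now let the prior be regular. Split the range of $\beta$ into $\{u\le t_0\}$ and the shells $\{2^it_0<u\le2^{i+1}t_0\}$, $i\ge0$. The $i$th shell has prior mass at most $C^{i+1}v(t_0;\sigma,\alpha)$, so
$$\int(1+u)^Ae^{-cu}p(\theta)\,\mathrm d\beta\le Cv(t_0;\sigma,\alpha). \tag{6}$$
Combined with Theorem 1, this yields
$$\int L_M(\theta)p(\theta)\,\mathrm d\beta\asymp\ell_M(\sigma)\,v(t_0;\sigma,\alpha),\qquad M_0\le M\le\infty, \tag{7}$$
where $\asymp$ means that each side is at most a constant times the other. Taking $M=\infty$ shows that (a) and (b) are equivalent.

Assume (a) and (5). By (3),
$$E_\theta\big[|H|\,|p^M-p^\infty|\big]\le CG(\sigma,\alpha)(1+u)^Ae^{-cu}(1+\sigma)^\gamma .$$
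By (6) and (7), the integral of the right side against $p(\theta)$ is at most $C\mathcal L_\infty\int G\,\mathrm dP^\infty<\infty$. Hence (2) and dominated convergence give $Hp^M\to Hp^\infty$ in $L^1$ of the prior. The case $H=1$ gives (c) and $\mathcal L_M\to\mathcal L_\infty$. The convergence of expectations follows.

If (a) fails, then $\mathcal L_\infty=\infty$, so $\mathcal L_M\to\infty$ by (2) and Fatou's lemma. By (7), the contribution of $\{\sigma\le s\}$ to $\mathcal L_M$ is bounded in $M$. This proves (iii), and shows that (c) fails. $\square$

*Remark:* Moments of the risk are covered as well. Suppose that the prior is regular, that (a) holds, and that $s$ has a neighbourhood as in (C2). For an integer $m\ge1$, $p^M\Lambda^M(s)^m$ is the likelihood of $x$ with $m$ points added at $s$. The proof shows that $\mathcal L_M\to\mathcal L_\infty\in(0,\infty]$ for this enlarged pattern. Hence the posterior moments of $\Lambda^M(s)$ converge to those of $\Lambda(s)$, whether finite or not. If $s\notin x$, the posterior mean is finite, since adding one new location lowers $\gamma$ by one.

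### 4.3 Dependence on grid size

The hyper prior of Beneš *et al.* (2002) is
$$p(\theta)\propto\exp(-10^{-6}/\sigma)/(\sigma\alpha),\qquad\theta\in\Theta. \tag{8}$$

**Corollary 1.** *Consider the model of Section 3 with $\nu=1/2$, the prior (8), and $k>q$. Then $P^M$ is proper for $M_0\le M<\infty$, and the following hold.*

*(i) If $5k>4n+q$, then $P^M\to P^\infty$ in total variation. All mixed moments of $\beta,\sigma,Y(s_1),\dots,Y(s_l)$ of total order less than $5k-4n-q$ are finite and converge.*

*(ii) If $5k\le4n+q$, then $P^\infty$ is improper.*

*(iii) If $5k<4n+q$, then each fixed quantile of $\sigma$ under $P^M$ is of exact order $\sqrt M$.*

*Proof.* Here $v(t_0;\sigma,\alpha)\asymp\sigma^{q-1}$ for $\sigma\ge1$, and $\gamma+q=4n-5k+q$. By (7), the set $\{\sigma\le1\}$ has bounded unnormalized posterior mass. On $\{\sigma\ge1\}$, the unnormalized posterior density of $\sigma$ is of order
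$$\sigma^{\gamma+q-1}\ \text{ for }\sigma\le\sqrt M,\qquad M^{2(n-k)}\sigma^{q-k-1}\ \text{ for }\sigma>\sqrt M .$$
This gives propriety for finite $M$, and also (ii). A monomial of degree $m$ satisfies (5) with $G=C(1+\sigma)^m$, so Theorem 2 gives (i).

For (iii), put $z=\sigma/\sqrt M$. On $z\ge M^{-1/2}$ its unnormalized density is of order
$$M^{(\gamma+q)/2}\min\{z^{\gamma+q},z^{q-k}\}/z .$$
Since $\gamma+q>0>q-k$, the function of $z$ is integrable on $(0,\infty)$, and the factor in front tends to infinity. Hence the distributions of $\log z$ are tight. $\square$

For the TBE data, $\gamma=509$ and $\gamma+q=516$. Under (C1)–(C3), the posterior of $\sigma$ therefore escapes to infinity at rate $\sqrt M$.

Impropriety of the exact TBE posterior requires only that $\rho$ and $d$ are bounded and that each $\rho(x_j)>0$. Indeed, for $\|\beta\|\le1$,
$$p(x|Y,\beta)\ge c\exp\Big(-\int_{(0,1)^2}Ce^{Y}\Big)\prod_j\big(Ce^{Y(x_j)}\big)^{m_j}.$$
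The right side is a multiple of the likelihood at $\beta=0$ for an intercept-only model on $(0,1)^2$, and that model satisfies (C1)–(C3). By (4), $L_\infty(\theta)\ge c(1+\sigma)^{509}$ for $\|\beta\|\le1$, which is not integrable against (8). This answers the question in Section 2.1 for the population models W, B, D and E of Beneš *et al.* (2002).

### 4.4 Discussion

Ties have probability zero under an LGCP, but they are common in data. With the exponential covariance, each repeated point multiplies the marginal likelihood by a factor of order $\sigma^4$, while each new location divides it by a factor of order $\sigma$. A grid hides the first effect only for $\sigma>\sqrt M$. Our constants are not explicit, so we make no claim about the size of the effect on the grids actually used for the TBE data.

Theorems 1 and 2 require $\nu\le1/2$ and a compact range for $\alpha$. Conditions (C2) and (C3) also ask more of the covariates than is needed for compactly supported priors. For other covariances we obtain a sufficient condition only, but it needs no compactness in any parameter. It is proved at the end of the Appendix.

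**Proposition 1.** *Assume (C1)–(C3), and allow any range for $\alpha$. Given $\theta$, let $Y$ be a continuous zero-mean Gaussian field on $\mathbb R^2$ with variance $\sigma^2$ and*
$$|\mathrm{Cov}(Y(s)-Y(s'),Y(t))|\le\tau(\theta)\|s-s'\|^\delta\qquad\text{for all }s,s',t,$$
*where $\delta\in(0,1]$ is fixed and $\tau(\theta)\ge1+\sigma$. If $\int\tau(\theta)^{(2n+2)/\delta}p(\theta)\,\mathrm d\theta<\infty$, then $P^M\to P^\infty$ in total variation.*

## Appendix: Bounds for the marginal likelihood

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on $S,\rho,d,x,\nu,\alpha_0,\alpha_1$, and on $A$ where it occurs. They never depend on $\theta$, on $M$, or on the lattices and weights introduced below. We write $\langle t\rangle=\|t\|^{2\nu}$, and $|t|_\infty$ for the maximum norm.

### A.1 Gaussian preliminaries

The following properties of the Matérn covariance hold uniformly in $\alpha\in[\alpha_0,\alpha_1]$; see Stein (1999).

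- $r\ge0$ and $|r(s)-r(t)|\le C\langle s-t\rangle$.
- $1-r(t)\ge c\langle t\rangle$ on bounded sets.
- The second derivatives of $r$ are bounded outside any neighbourhood of 0.
- The spectral density is of order $(1+\|\omega\|^2)^{-1-\nu}$.

Dudley's entropy bound gives $E\sup_{[-1,2]^2}|Z|\le C$ (Adler and Taylor, 2007, Section 1.3). Fix $A_0$ with $P(\sup_{[-1,2]^2}|Z|\le A_0)\ge1/2$. For finite $D\subset[-1,2]^2$ and $\lambda\ge0$, Gaussian concentration (Boucheron *et al.*, 2013, Theorem 5.5) gives
$$E\exp\big(\lambda\max_DZ-\lambda^2/2\big)\le\exp\big(\lambda E\max_DZ\big)\le e^{C\lambda}. \tag{9}$$

The Cameron–Martin space $\mathcal H$ of $Z$ is a Sobolev space, with
$$\|f\|_{\mathcal H}^2\asymp\int|\hat f(\omega)|^2(1+\|\omega\|^2)^{1+\nu}\,\mathrm d\omega .$$
It contains the smooth compactly supported functions, and multiplication by such a function is a bounded operator on $\mathcal H$. To each $f\in\mathcal H$ corresponds, linearly, a Gaussian variable $W_f$ with variance $\|f\|^2_{\mathcal H}$ and $\mathrm{Cov}(W_f,Z(s))=f(s)$. For $f=r(\cdot-s)$ we have $W_f=Z(s)$. The Cameron–Martin formula (Bogachev, 1998, Section 2.4) states that for $F\ge0$,
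$$EF(Z+f)=E\big[F(Z)\exp(W_f-\|f\|_{\mathcal H}^2/2)\big]. \tag{10}$$
By Hölder's inequality,
$$f\mapsto\log EF(Z+f)+\|f\|_{\mathcal H}^2/2\quad\text{is convex}. \tag{11}$$
In particular,
$$\big(EF(Z+f)\big)^2\le e^{\|f\|_{\mathcal H}^2}\,EF(Z)\,EF(Z+2f). \tag{12}$$

Let $U,U'$ be independent zero-mean Gaussian vectors with covariance matrices $\Sigma,\Sigma'$, and put $U_\vartheta=\sqrt{1-\vartheta}\,U+\sqrt\vartheta\,U'$. If $F$ and its first two derivatives grow at most exponentially, Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm d\vartheta}EF(U_\vartheta)=\frac12\sum_{i,l}(\Sigma'_{il}-\Sigma_{il})\,E\,\partial_i\partial_lF(U_\vartheta). \tag{13}$$
Suppose that the vectors are split into blocks $U_j$ and $U_j'$, and that $\Sigma\le\Sigma'$ entrywise, with equality within each block. If the functions $F_j\ge0$ are bounded, upper semicontinuous and nonincreasing in each coordinate, then
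$$E\prod_jF_j(U_j)\le E\prod_jF_j(U_j'). \tag{14}$$
For smooth $F_j$ this follows from (13), because mixed derivatives across blocks are nonnegative. In general, replace $F_j(z)$ by $EF_j(z-\epsilon\xi)$, where $\xi$ has a smooth density supported in the unit cube, and let $\epsilon\downarrow0$.

Finally, fix $R>0$ so that the squares $\{|s-x_j|_\infty\le3R\}$ are disjoint and lie in the neighbourhoods in (C2). Note that $R<1/6$. Let $\kappa$ bound the oscillation of $\log\rho$ on each of these squares.

### A.2 One location

For $0<h\le R$ and $b\in\mathbb R$, let
$$T^h(b)=\sum_{t\in h\mathbb Z^2,\ 0<|t|_\infty\le R}\exp\big(\sigma(Z(t)-Z(0)-b\langle t\rangle)\big).$$

**Lemma 1.** *We have $E(1+T^h(b))^{-1}\le Ch^2e^{C|b|}$. Moreover, there is a constant $K\ge1$ such that $P(T^h(0)\le1)\ge ch^2$ whenever $\sigma h^\nu\ge K$.*

*Proof.* Let $D_a=\{s\in h\mathbb Z^2:|s|_\infty\le aR\}$, so that $\mathrm{card}\,D_a\asymp h^{-2}$ for fixed $a>0$. The field
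$$X(s)=e^{\sigma Z(s)}\Big/\sum_{t\in D_1}e^{\sigma Z(s+t)}$$
is stationary, and $X(0)=(1+T^h(0))^{-1}$. For $s\in D_{1/2}$ we have $D_{1/2}\subset s+D_1\subset D_2$, so
$$\frac{\sum_{D_{1/2}}e^{\sigma Z}}{\sum_{D_2}e^{\sigma Z}}\le\sum_{s\in D_{1/2}}X(s)\le1. \tag{15}$$

Choose $\lambda=C|b|$ so that $b\langle t\rangle\le\lambda(1-r(t))$ on $D_1$. Then $T^h(b)$ is at least $T^h(0)$ evaluated at $Z+\lambda r$. By (10), stationarity, (15) and (9),
$$E(1+T^h(b))^{-1}\le E\big[X(0)e^{\lambda Z(0)-\lambda^2/2}\big]=\frac{E\sum_{s\in D_{1/2}}X(s)e^{\lambda Z(s)-\lambda^2/2}}{\mathrm{card}\,D_{1/2}}\le Ch^2e^{C|b|}.$$
This is the first assertion.

Next consider the event $\{\min_{D_{1/4}}Z\ge\max_{D_2\setminus D_{1/2}}Z\}$, on which the left side of (15) is at least $c$. Let $f$ be a fixed smooth function equal to $2A_0$ for $|s|_\infty\le R/4$ and to 0 for $|s|_\infty\ge R/2$. The event holds for $Z+f$ with probability at least $1/2$. By (12), it holds for $Z$ with probability at least $c$. Hence $EX(0)\asymp h^2$.

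Now put
$$\Phi_h(y)=h^{-2}E\big(1+e^{-y\sigma h^\nu}T^h(0)\big)^{-1},$$
so that $\Phi_h(0)\asymp1$. Take a smooth $\phi$ supported in the open unit disc with $\phi(0)=1$, and let $\phi_h=h^\nu\phi(\cdot/h)$. Then
$$\|\phi_h\|_{\mathcal H}^2\le C\int|\hat\phi(\omega)|^2(h^2+\|\omega\|^2)^{1+\nu}\,\mathrm d\omega\le C .$$
The quantity $h^2\Phi_h(y)$ is the expectation of $X(0)$ evaluated at $Z+y\phi_h$, so (11) applies to it.

For $h\le R/2$ we have $T^h(0)\ge T^{2h}(0)$, and hence $\Phi_h(1)\le4\Phi_{2h}(2^{-\nu})$. Applying (11) to $\Phi_{2h}$ between $y=0$ and $y=1$, we obtain
$$\log\Phi_h(1)\le2^{-\nu}\log\Phi_{2h}(1)+C .$$
For $R/2<h\le R$ we have $\Phi_h(1)\le4/R^2$. Since $2^{-\nu}<1$, iteration gives $\Phi_h(1)\le C$ for all $h\le R$. By (11) again, $\Phi_h(0)^2\le C\Phi_h(-1)\Phi_h(1)$, so $\Phi_h(-1)\ge c$.

Finally, for any $T\ge0$,
$$(1+e^{\sigma h^\nu}T)^{-1}\le1(T\le1)+2e^{-\sigma h^\nu}(1+T)^{-1}.$$
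Taking expectations with $T=T^h(0)$ gives $P(T^h(0)\le1)\ge(c-Ce^{-\sigma h^\nu})h^2$. The second assertion follows by choosing $K$ large. $\square$

### A.3 Several locations

Consider any translate of $h\mathbb Z^2$ with $h\le R$, and its half-open square cells centred at the lattice points. Let $\eta(s)$ be the centre of the cell containing $s$, and put $I=\eta(S)$ and $\eta_j=\eta(x_j)$. Let $B_j\subset I$ consist of the lattice points $t$ with $0<|t-\eta_j|_\infty\le R$. The cells of $B_j\cup\{\eta_j\}$ lie in $\{|s-x_j|_\infty\le2R\}$. Define
$$T_j(b)=\sum_{t\in B_j}\exp\big(\sigma(Z(t)-Z(\eta_j)-b\langle t-\eta_j\rangle)\big).$$
In Lemmas 2 and 3 we assume $\sigma h^\nu\ge K$. In particular, $\sigma\ge1$ and $h^{-1}\le\sigma^{1/\nu}$.

**Lemma 2.** *We have $E\prod_j(1+T_j(b))^{-1}\le Ch^{2k}e^{C|b|}$. Moreover, there is a constant $b_*>0$ such that the event*
$$\Omega=\{\max_I|Z|\le b_*,\ T_j(b_*)\le1\text{ for all }j\}$$
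*has probability at least $ch^{2k}$.*

*Proof.* Consider the blocks
$$U_0=(\pm Z(t))_{t\in I},\qquad U_j=(Z(t)-Z(\eta_j))_{t\in B_j},\quad j=1,\dots,k,$$
and the corresponding deterministic vectors $g_0=(1,\dots,1)$ and $g_j=(\langle t-\eta_j\rangle)_{t\in B_j}$. There is a constant $\lambda>0$ such that, entrywise,
$$|\mathrm{Cov}(U_i,U_j)|\le\lambda^2g_ig_j^{\mathsf T},\qquad i\ne j. \tag{16}$$
If one of the indices is 0, this follows from the Hölder continuity of $r$. Otherwise the covariance is a mixed second difference of $r$ away from the origin. It is then bounded by $C\|s-\eta_i\|\|t-\eta_j\|\le C\langle s-\eta_i\rangle\langle t-\eta_j\rangle$.

Let $U_0',\dots,U_k'$ be independent, with $U_j'$ distributed as $U_j$. Let $N,N_0,\dots,N_k$ be standard normal variables, independent of each other and of everything else.

By (16), inequality (14) applies to the pair $(U_j+\lambda N_jg_j)_{j\ge1}$ and $(U_j'+\lambda Ng_j)_{j\ge1}$. Choose $F_j$ so that $F_j(U_j)=(1+T_j(b))^{-1}$. On the left of (14), restrict to the event that all $N_j\le0$. On the right, condition on $N$ and use Lemma 1. This gives
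$$2^{-k}E\prod_j(1+T_j(b))^{-1}\le E\big(Ch^2e^{C|b-\lambda N|}\big)^k\le Ch^{2k}e^{C|b|}.$$

By (16), inequality (14) also applies to the pair $(U_j'+\lambda N_jg_j)_{j\ge0}$ and $(U_j+\lambda Ng_j)_{j\ge0}$. Take $F_0(z)=1(\max z\le A_0)$, and $F_j(z)=1(\sum_te^{\sigma z_t}\le1)$ for $j\ge1$. Restricting again to all $N_j\le0$ and using Lemma 1, we get
$$P\big(\max_I|Z|+\lambda N\le A_0,\ T_j(-\lambda N)\le1\text{ for all }j\big)\ge ch^{2k}.$$
By the first assertion, the part of this event where $\lambda|N|>b_0$ has probability at most $Ch^{2k}E[e^{C|N|};\lambda|N|>b_0]$. For a large constant $b_0$, this is less than half of the lower bound. The remaining part is contained in $\Omega$ with $b_*=A_0+b_0$. $\square$

Now let $w_t\ge0$, $t\in I$, be weights with $w_{\eta_j}>0$, and define
$$V_j=\log w_{\eta_j}+\sigma Z(\eta_j),\qquad F(Z)=\prod_{j=1}^k\frac{e^{m_jV_j}}{\big(1+\sum_{t\in I}w_te^{\sigma Z(t)}\big)^{m_j+1}}. \tag{17}$$
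Keeping only the term $t=\eta_j$ in the $j$th sum shows that, with no condition on $\sigma$,
$$F(Z)\le\prod_je^{-|V_j|}. \tag{18}$$

**Lemma 3.** *Suppose that $b\ge0$ and*
$$|\log(w_t/w_{\eta_j})|\le\kappa+b\sigma\langle t-\eta_j\rangle,\qquad t\in B_j,\ j=1,\dots,k. \tag{19}$$
*Put $a=\max_j|\log w_{\eta_j}|/\sigma$, and let $A\ge1$.*

*(i) If $\sigma\ge4A$, then $EF(Z)\le C\sigma^{-k}h^{2k}e^{C_1b-Aa}$, where $C_1$ does not depend on $A$.*

*(ii) If $a,b\le A$ and $w_t\le e^{A\sigma}$ for all $t\in I$, then $EF(Z)\ge c\sigma^{-k}h^{2k}$.*

*Proof.* Fix smooth functions $0\le\psi_j\le1$, equal to 1 for $|s-x_j|_\infty\le2R$ and to 0 for $|s-x_j|_\infty\ge3R$. Let $\Psi$ be their Gram matrix in $\mathcal H$, and put $\xi=\Psi^{-1}(W_{\psi_j})_j$. A covariance calculation shows that $Z^\circ=Z-\sum_j\xi_j\psi_j$ is independent of $\xi$. The density of $\xi$ is at most $(\det\Psi)^{1/2}\le C$. Thus, given $Z^\circ$, the vector $(V_j)_j$ has density at most $C\sigma^{-k}$, while the $T_j(b)$ are functions of $Z^\circ$ alone.

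By (19), the sum in (17) is at least $e^{V_j}(1+e^{-\kappa}T_j(b))$ for each $j$. For $z\ge1$ and $m\ge1$,
$$\int_{\mathbb R}e^{my}(1+ze^y)^{-m-1}\,\mathrm dy=z^{-m}/m\le1/z .$$
Integrating out $(V_j)_j$ and using Lemma 2, we obtain
$$EF(Z)\le C\sigma^{-k}E\prod_j(1+T_j(b))^{-1}\le C\sigma^{-k}h^{2k}e^{C_1b}. \tag{20}$$
Replacing $Z$ by $Z+f$ amounts to multiplying $w_t$ by $e^{\sigma f(t)}$. Hence, if $|f(s)-f(t)|\le C\langle s-t\rangle$, then (20) also holds for $EF(Z+f)$, with $b+C$ in place of $b$.

(i) By (20) we may assume $a>1$. Choose $j$ attaining the maximum in the definition of $a$. On $\{|Z(\eta_j)|\le a/2\}$, (18) gives
$$F(Z)\le e^{-\sigma a/2}\le e^{-\sigma/4}e^{-Aa}\le C\sigma^{-k}h^{2k}e^{-Aa}.$$
By (10), the complementary event contributes at most
$$e^{-Aa}\sum_\pm E\big[F(Z)e^{\pm2AZ(\eta_j)}\big]=e^{2A^2-Aa}\sum_\pm EF\big(Z\pm2Ar(\cdot-\eta_j)\big).$$
Now apply (20).

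(ii) Fix a smooth compactly supported function $\chi$ equal to 1 on $[-1,2]^2$, and put
$$\zeta=\chi-\sum_j\psi_j\,r(\cdot-\eta_j).$$
Then $\|\zeta\|_{\mathcal H}\le C$ and $|\zeta(s)-\zeta(t)|\le C\langle s-t\rangle$. Further, $\zeta(\eta_j)=0$, $\zeta(t)\ge c\langle t-\eta_j\rangle$ on $B_j$, and $\zeta\ge c$ at all remaining points of $I$. Let $y_0=A+b_*+1$ and
$$f_y=\sum_jy_j\psi_j-\lambda\zeta,\qquad y\in[-y_0,y_0]^k,$$
where $\lambda$ is a constant to be chosen.

On $\Omega$, the vectors $y$ with $|V_j+\sigma y_j|\le1$ for all $j$ form a cube of side $2/\sigma$ inside $[-y_0,y_0]^k$. For such a $y$, consider the terms of the sum in (17), evaluated at $Z+f_y$. If $\lambda$ is large enough, the following hold.

- The term at $\eta_j$ lies between $e^{-1}$ and $e$.
- By (19), the terms in $B_j$ add up to at most $e^{1+\kappa}T_j(b_*)\le e^{1+\kappa}$.
- Each remaining term is at most $\exp(\sigma(A+b_*+y_0-c\lambda))\le e^{-\sigma}$, and there are at most $Ch^{-2}\le C\sigma^{2/\nu}$ of them.

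Thus $F(Z+f_y)\ge c$. By Fubini's theorem and Lemma 2,
$$\int_{[-y_0,y_0]^k}EF(Z+f_y)\,\mathrm dy\ge c\sigma^{-k}h^{2k}.$$
So there is a deterministic $y$ with $EF(Z+f_y)\ge c\sigma^{-k}h^{2k}$. We also have $\|f_y\|_{\mathcal H}\le C$, and $EF(Z+2f_y)\le C\sigma^{-k}h^{2k}$ by (20). Inequality (12) now gives (ii). $\square$

### A.4 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By (2) it suffices to consider finite $M$. Let $f$ be one of the functions $0$ and $\pm Ar(\cdot-s_0)$, and put
$$\mu(s)=\rho(\eta^M(s))\exp\big(\beta^{\mathsf T}d^M(s)+\sigma f(\eta^M(s))\big),$$
$$J=E\,\frac{\prod_j\big(\mu(x_j)e^{\sigma Z(\eta^M(x_j))}\big)^{m_j}}{\big(1+\int_S\mu(s)e^{\sigma Z(\eta^M(s))}\,\mathrm ds\big)^{n+k}} .$$
We have $e^{-z}\le C(1+z)^{-(n+k)}$ for $z\ge0$. In view of (10), the bound (3) will therefore follow from
$$J\le C\ell_M(\sigma)e^{-cu}. \tag{21}$$

*Step 1: passing to a coarser lattice.* Let $1/M\le h\le h_0$, where $h_0\le R$ is chosen below, and set $M_0=\lceil1/h_0\rceil$. Take a lattice as in Section A.3, using the original grid if $h=1/M$. Let $w_t$ be the integral of $\mu$ over the part of the cell of $t$ that lies in $S$.

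Let $J'$ be $J$ with $Z\circ\eta^M$ replaced by $Z\circ\eta$. Then
$$J'=EF(Z)\prod_j\big(\mu(x_j)/w_{\eta_j}\big)^{m_j}.$$
Let $\Delta$ be the largest absolute difference between the covariances of $Y\circ\eta^M$ and $Y\circ\eta$ on $S$. Both fields are constant on the finitely many sets of the common refinement of the two partitions. So $J$ and $J'$ are Gaussian expectations of one and the same function, which is a constant multiple of
$$\tilde F(z)=\exp\Big(\sum_in_iz_i\Big)\Big(1+\sum_i\mu_ie^{z_i}\Big)^{-(n+k)},\qquad n_i,\mu_i\ge0,\quad\sum_in_i=n .$$
Differentiation gives $\sum_{i,l}|\partial_i\partial_l\tilde F|\le\big((2n+k)^2+2(n+k)\big)\tilde F$. Hence (13) implies $|\log(J/J')|\le C\Delta$.

For $s,s'$ in the square $\{|\cdot-x_j|_\infty\le2R\}$, (C2) gives
$$\Big|\log\frac{\mu(s)}{\mu(s')}\Big|\le\kappa+C\|\beta\|(\|s-s'\|+h)+\sigma\big|f(\eta^M(s))-f(\eta^M(s'))\big|. \tag{22}$$
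Comparing $w_{\eta_j}$ with $h^2\mu(x_j)$, we conclude that
$$\Big|\log\frac{h^{2n}J}{EF(Z)}\Big|\le C+C\Delta+C_2\|\beta\|h+n\sigma\sup_{\|s-s'\|\le3h}|f(s)-f(s')| . \tag{23}$$
If $h=1/M$, the left side of (23) is zero.

Similarly, $\log w_{\eta_j}$ differs from $2\log h+\beta^{\mathsf T}d(x_j)$ by at most $C+C\|\beta\|h+\sigma\sup|f|$. By (C3), for small $h_0$,
$$\max_j|\log w_{\eta_j}|\ge c_2\|\beta\|-2|\log h|-C-\sigma\sup|f| . \tag{24}$$
The constants $c_2$ and $C_2$ depend neither on $A$ nor on $h_0$. Fix $h_0$, independently of $A$, so that also $C_2h_0\le c_2/2$.

*Step 2: a crude bound.* Suppose that $\Delta$ and $\sigma\sup|f|$ are bounded by a constant, and that either $h=1/M$ or $h\le h_0/(1+\sigma)$. By (18), $F(Z)\le\exp(-|V_j|/(1+\sigma))$ for every $j$. Since $Ee^{|Z(\eta_j)|}\le C$, (23) and (24) give
$$J\le Ch^{-2n-2}e^{-c_2u/2}. \tag{25}$$

For any fixed $\sigma_0$, this proves (21) for $\sigma\le\sigma_0$: take $h=\max\{1/M,\,h_0/(1+\sigma_0)\}$, and note that $\ell_M(\sigma)\asymp1$ in this range. Inequality (4) also holds for $\sigma\le\sigma_0$, because $\beta$ is then bounded and $p^M\ge c$ on the event $\{\sup|Z|\le A_0\}$.

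*Step 3: the upper bound for large $\sigma$.* Let $\sigma>\sigma_0\ge Kh_0^{-\nu}$, and take
$$h=\max\{1/M,\ (K/\sigma)^{1/\nu}\}.$$
Then $h\le h_0$, $\sigma h^\nu\ge K$, and $\sigma^{-k}h^{2k-2n}\asymp\ell_M(\sigma)$. If $h>1/M$, then $h\le h^{2\nu}=K^2/\sigma^2$ and $\Delta\le C\sigma^2h^{2\nu}\le C$. So in either case (23) gives
$$\big|\log\big(h^{2n}J/EF(Z)\big)\big|\le C(1+u). \tag{26}$$

Since $\|t-\eta_j\|\ge h$ on $B_j$, (22) implies (19) with $b=C(1+u)$. By (24), $a\ge cu-C$. None of these constants depends on $\sigma_0$. Apply Lemma 3(i) with a parameter $A'$ in place of $A$, where $A'$ is so large that the total coefficient of $u$ in the exponent, including the contribution from (26), is at most $-1$. Taking $\sigma_0\ge4A'$, we obtain (21). This proves (3).

*Step 4: the lower bound for large $\sigma$.* Keep $h$ as in Step 3, and let $f=0$ and $u\le A$. Then $a,b\le C$ and $w_t\le e^{C\sigma}$. Lemma 3(ii) and (26) give $J\ge c\ell_M(\sigma)$.

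Write $\tilde L(y)$ for $L_M(\theta)$ with the intercept increased by $y$. The identity
$$(1+z)^{-(n+k)}=\frac1{\Gamma(n+k)}\int_0^\infty t^{n+k-1}e^{-t}e^{-tz}\,\mathrm dt$$
shows that
$$J=\frac1{\Gamma(n+k)}\int_0^\infty t^{k-1}e^{-t}\tilde L(\log t)\,\mathrm dt .$$
By (3), $\tilde L\le C\ell_M(\sigma)$ everywhere. Hence the range $|\log t|>C'$ contributes less than $J/2$ if the constant $C'$ is large. There is therefore a $y$ with $|y|\le C'$ and $\tilde L(y)\ge c\ell_M(\sigma)$.

Increasing the intercept by $y$ is the same as shifting $Z$ by $y\chi/\sigma$, and this function has bounded norm in $\mathcal H$. By (12),
$$L_M(\theta)=\tilde L(0)\ge c\,\tilde L(y)^2/\tilde L(2y)\ge c\,\ell_M(\sigma).$$
This proves (4). $\square$

*Proof of Proposition 1.* With $f=0$, neither (2) nor the derivation of (25) uses the Matérn form of the covariance. Take $h=\max\{1/M,\,h_0\tau(\theta)^{-1/\delta}\}$. If $h>1/M$, then $h\le h_0/(1+\sigma)$ and $\Delta\le C\tau(\theta)h^\delta\le C$. Hence (25) gives $L_M(\theta)\le C\tau(\theta)^{(2n+2)/\delta}$ for $M_0\le M<\infty$, and by (2) also for $M=\infty$. The result follows as in the proof of Theorem 2(i). $\square$
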